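\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\def\R{{\mathbb R}}
\def\E{{\mathbb E}}
\def\P{{\mathbb P}}
\def\ind{{\mathbb I}}
\def\normal{{\sf N}}
\def\sT{{\sf T}}
\def\cA{{\mathcal A}}
\def\cC{{\mathcal C}}
\def\cU{{\mathcal U}}
\def\fF{{\mathfrak F}}
\def\hth{\widehat{\theta}}
\def\Lth{\widehat{\theta}^{\sf L}}
\def\onth{\widehat{\theta}^{\sf on}}
\def\hS{\widehat{\Sigma}}
\def\eps{\varepsilon}
\def\<{\langle}
\def\>{\rangle}

\title{A Short Proof of Asymptotic Normality for Online Debiasing\\ in High-dimensional Time Series and Batched Data}
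\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When data are gathered adaptively, the design depends on the noise, and one cannot condition on it to obtain confidence intervals. Deshpande, Javanmard and Mehrabi introduced the online debiased LASSO for this situation. Their main theorems assert its asymptotic normality for $(i)$ Gaussian vector autoregressions and $(ii)$ experiments run in two batches.

We give a short proof of both theorems. It uses only the constraints of the debiasing program: by H\"older's inequality, every feasible vector is close to a column of the precision matrix $\Omega$ in the sample seminorm. Bernstein's inequality for independent variables is the only concentration result we quote, and no martingale limit theorem is invoked. For time series with $n$ samples, $q$ regressors and sparsity $s_0$, the argument covers the whole stated range $s_0\|\Omega\|_1=o(\sqrt n/\log q)$.
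\end{abstract}

\section{Introduction}\label{sec:intro}

In a sequential experiment or a time series, past outcomes help to determine future covariates. Point estimates often survive this feedback, while the usual error bars may not. We consider the linear model
\begin{align}
y_t=\<x_t,\theta_0\>+\eps_t,\qquad \eps_t\sim\normal(0,\sigma^2),\qquad t=1,\dots,n, \label{eq:model}
\end{align}
where $x_t$ may depend on earlier samples, $\theta_0\in\R^q$ has at most $s_0\ge1$ nonzero entries, and $q\ge n$. Let $X$ have rows $x_t^\sT$ and put $\hS=X^\sT X/n$. The LASSO \cite{Tib96} is
\begin{align}
\Lth\in\arg\min_\theta\Big\{\frac1{2n}\|y-X\theta\|_2^2+\lambda\|\theta\|_1\Big\},\qquad \lambda=\lambda_0\sqrt{\frac{\log q}{n}}. \label{eq:lasso}
\end{align}
For inference on a coordinate $a$, one corrects it by a weighted sum of residuals:
\begin{align}
\onth_a=\Lth_a+\frac1n\sum_{t=1}^n\<m_t,x_t\>\big(y_t-\<x_t,\Lth\>\big). \label{eq:online}
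\end{align}
With a single vector $m_t\equiv m$ computed from the whole design, this is the debiased estimator of \cite{ZZ14,JM14,vdG14}. Building on \cite{DMST18}, Deshpande, Javanmard and Mehrabi \cite{DJM} require $m_t$ to be chosen before $\eps_t$ is revealed. They take it to minimize $m^\sT Sm$ over the set
\begin{align}
\cC(S,\mu)=\big\{m\in\R^q:\ \|Sm-e_a\|_\infty\le\mu,\ \ \|m\|_1\le L\big\}, \label{eq:feasible}
\end{align}
where $S$ is a sample covariance available at that time. Their main result is that $\onth_a$ is asymptotically normal for vector autoregressions (their Theorem 3.8), with a companion result for batched data (their Theorem 4.9).\footnote{Statement numbers and comments on proofs refer to the arXiv version of \cite{DJM} dated May 2020. We have not compared it with the supplement to the journal version.} We obtain a shorter proof of both by asking:
\begin{center}
\emph{Which property of the vectors $m_t$ makes the estimator Gaussian?}
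\end{center}

\subsection{Why feasibility is enough}

As in the classical work of Lai and Wei \cite{LW82}, the main task is to prove \emph{stability}: the random quantity $n^{-1}\sum_t\<m_t,x_t\>^2$ must be close to a deterministic number. Write $\|u\|_S^2=u^\sT Su$. For any two vectors $m,w\in\cC(S,\mu)$, H\"older's inequality gives
\begin{align}
\|m-w\|_S^2\le\|m-w\|_1\|Sm-Sw\|_\infty\le4L\mu,\qquad
\big|\|w\|_S^2-w_a\big|=|\<w,Sw-e_a\>|\le L\mu. \label{eq:key}
\end{align}
Take $w=\Omega e_a$, where $\Omega$ is the population precision matrix. This vector is feasible with high probability. So when $L\mu\to0$, \emph{every} feasible $m$ has $\|m\|_S^2\approx\Omega_{aa}$, and the objective of the program plays no role.

For batched data, $m$ is applied to the same covariates that define $S$, and \eqref{eq:key} can be used directly. For time series it is applied to later covariates. There we need one more fact: a vector of controlled $\ell_1$ norm that has a small sample seminorm keeps a small seminorm when the sample is extended (Lemma~\ref{lem:extend}).

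\section{Online debiasing}\label{sec:general}

The following condition of \cite{DJM} is in force throughout.

\begin{definition}[Predictability]\label{def:pred}
There is a filtration $(\fF_t)_{t\ge0}$ for which $\eps_t$ is $\fF_t$-measurable and independent of $\fF_{t-1}$. A sequence is \emph{predictable} if its $t$-th term is $\fF_{t-1}$-measurable. Both $(x_t)$ and $(m_t)$ are required to be predictable.
\end{definition}

Substituting \eqref{eq:model} in \eqref{eq:online} gives
\begin{align}
\sqrt n(\onth_a-\theta_{0,a})=W_n+\<B_n,\Lth-\theta_0\>, \label{eq:decomp}
\end{align}
where the bias vector, the noise term and its conditional variance are
\begin{align*}
B_n=\frac1{\sqrt n}\sum_{t=1}^n(e_a-x_tx_t^\sT m_t),\qquad
W_n=\frac1{\sqrt n}\sum_{t=1}^n\<m_t,x_t\>\eps_t,\qquad
V_n=\frac{\sigma^2}n\sum_{t=1}^n\<m_t,x_t\>^2.
\end{align*}
Our goal, for an arbitrary deterministic sequence of coordinates $a=a(n)$, is
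\begin{align}
\lim_{n\to\infty}\ \sup_{x\in\R}\ \bigg|\P\bigg\{\frac{\sqrt n(\onth_a-\theta_{0,a})}{\sqrt{V_n}}\le x\bigg\}-\Phi(x)\bigg|=0. \label{eq:goal}
\end{align}

Three standard facts serve both settings. They are proved in Appendix~\ref{app:general}. The first comes from one exponential martingale, which is exact because the noise is Gaussian.

\begin{lemma}[Noise]\label{lem:noise}
Let $(b_t)$ be real and predictable, $W=\sum_{t\le n}b_t\eps_t$ and $V=\sigma^2\sum_{t\le n}b_t^2$.
\begin{enumerate}
\item[(a)] For $u,v>0$, we have $\P\{|W|\ge u,\ V\le v\}\le2e^{-u^2/(2v)}$.
\item[(b)] If $V\to1$ in probability as $n\to\infty$, then $W\to\normal(0,1)$ in distribution.
\end{enumerate}
\end{lemma}

Part (b), applied to $W_n/\sqrt{v_n}$, and Slutsky's lemma turn \eqref{eq:decomp} into a criterion.

\begin{corollary}\label{cor:criterion}
If $\|B_n\|_\infty\|\Lth-\theta_0\|_1=o_P(1)$ and $V_n=v_n+o_P(1)$ for a deterministic $v_n\asymp1$, then \eqref{eq:goal} holds.
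\end{corollary}

\begin{lemma}[Estimation]\label{lem:lasso}
Suppose that $s_0\|\hS-\bar\Sigma\|_\infty=o_P(1)$ for a possibly random matrix with $\alpha I\preceq\bar\Sigma\preceq\Lambda I$, where $\alpha,\Lambda\asymp1$ are deterministic. If $\lambda_0\ge4\sigma\sqrt\Lambda$, then $\|\Lth-\theta_0\|_1\le96s_0\lambda/\alpha$ with high probability.
\end{lemma}

\begin{lemma}[Feasibility]\label{lem:feas}
Let $\Sigma\succeq\alpha I$ with $\alpha>0$, and let $N\ge25\log q$. Suppose that a random symmetric matrix $S$ satisfies
\begin{align}
\P\big\{|u^\sT(S-\Sigma)u|>\eta\gamma\|u\|_2^2\big\}\le2e^{-N\eta^2/10}\qquad\text{for all }u\in\R^q,\ 0<\eta\le1. \label{eq:conc}
\end{align}
Then, with probability at least $1-8q^{-1/2}$,
\begin{align*}
\|S-\Sigma\|_\infty\le5\gamma\sqrt{\frac{\log q}N},\qquad \|S\Sigma^{-1}-I\|_\infty\le\frac{5\gamma}\alpha\sqrt{\frac{\log q}N}.
\end{align*}
\end{lemma}

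We verify the criterion for time series in Section~\ref{sec:ts} and for batched data in Section~\ref{sec:batch}. Compared with \cite{DJM}, the argument changes in three places.
\begin{enumerate}
\item Stability follows from \eqref{eq:key} in both settings. This replaces the variance expansion of their Appendix A.5 and the analysis of the optimal value in their Lemmas C.6 and C.7.
\item Lemma~\ref{lem:noise} replaces the martingale central limit theorem of \cite{HH80}, two estimates of the largest increment, and the deviation inequalities for $X^\sT\eps$.
\item One estimation lemma replaces their Theorems 3.2 and 4.1. It needs only the entrywise bound of Lemma~\ref{lem:feas}, so the restricted eigenvalue theorem of \cite{BM15} is not imported.
\end{enumerate}

The individual tools are not new. Lemma~\ref{lem:noise} is the Gaussian case of the classical exponential martingale method, and Lemma~\ref{lem:lasso} follows \cite[Theorem 6.1 and Corollary 6.8]{BvdG11}. Testing feasibility on $\Omega e_a$ comes from \cite{JM14}. The spectral calculation behind Lemma~\ref{lem:tsconc} is that of \cite{BM15}. The decomposition \eqref{eq:decomp} and the approach to the bias are those of \cite{DJM}. Lemma~\ref{lem:extend} uses Maurey's sampling argument \cite{Pis81} in the manner of Oliveira's transfer principle \cite[Lemma 5.1]{Oli13}, here applied to two nested samples.

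Inequality \eqref{eq:key} is the `slow rate' argument for Dantzig-type constraints. Slow rates are used for debiasing with independent data and cross-fitting in \cite{CNS22}. Closeness of the weights to deterministic ones in the sample norm is called directional stability in \cite{SZK26}, where it is verified for ridge weights under a bandit algorithm. Other debiased estimators for dependent high-dimensional data are studied in \cite{ASW23,DMJX24}. We know of no proof of the two theorems below other than the one in \cite{DJM}.

\paragraph{Notation}
All model parameters may vary with $n$. For a matrix, $\|\cdot\|_\infty$ is the largest absolute entry and $\|\cdot\|_1$ the largest $\ell_1$ norm of a column. The symbols $\lesssim$ and $\asymp$ hide constants that do not depend on $n$, $a$ or the episode index $\ell$. An event holds \emph{with high probability} if its probability tends to one. The standard normal density and distribution function are $\phi$ and $\Phi$. By \emph{choosing} $m$ from $\cC(S,\mu)$ we mean any measurable selection based on $S$, with $m=0$ if the set is empty. The minimizer used in \cite{DJM} is one such choice.

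\section{High-dimensional time series}\label{sec:ts}

Let $(z_t)$ be a stationary Gaussian vector autoregression in $\R^p$,
\begin{align*}
z_t=\sum_{j=1}^dA^{(j)}z_{t-j}+\zeta_t,\qquad \zeta_t\sim\normal(0,\Sigma_\zeta)\ \text{ independent of }(z_s)_{s<t}.
\end{align*}
We observe $z_1,\dots,z_{n+d}$ and study one of the $p$ equations, say the first. It is an instance of \eqref{eq:model} with
\begin{align*}
q=dp,\qquad x_t=(z_{t+d-1}^\sT,\dots,z_t^\sT)^\sT,\qquad y_t=z_{t+d,1},\qquad \sigma^2=(\Sigma_\zeta)_{11}.
\end{align*}
Here $\theta_0$ lists the first rows of $A^{(1)},\dots,A^{(d)}$, and $\fF_t$ is generated by $(z_s)_{s\le t+d}$. Put $\Sigma=\E\{x_tx_t^\sT\}$ and $\Omega=\Sigma^{-1}$. Let $\cA(\xi)=I-\sum_jA^{(j)}\xi^j$, and let $\mu_{\min}(\cA)$ and $\mu_{\max}(\cA)$ be the extreme eigenvalues of $\cA(\xi)^*\cA(\xi)$ over the circle $|\xi|=1$. Set
\begin{align*}
\alpha=\frac{\lambda_{\min}(\Sigma_\zeta)}{\mu_{\max}(\cA)},\qquad
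\gamma=\frac{d\,\lambda_{\max}(\Sigma_\zeta)}{\mu_{\min}(\cA)},\qquad \omega=\frac\gamma\alpha\ge1.
\end{align*}

\begin{assumption}\label{ass:ts}
As $n\to\infty$:
\begin{enumerate}
\item The quantities $\lambda_{\min}(\Sigma_\zeta)$, $\lambda_{\max}(\Sigma_\zeta)$, $\mu_{\min}(\cA)$, $\mu_{\max}(\cA)$ and $d$ are all $\asymp1$.
\item $s_0\|\Omega\|_1=o(\sqrt n/\log q)$.
\end{enumerate}
\end{assumption}

This is Assumption 3.5 of \cite{DJM} together with the sparsity condition of their Theorem 3.8. Boundedness of $d$ appears there as the convention that $\omega$ and $\gamma$ are of order one.

\subsection{The estimator}\label{sec:tsest}

We keep the construction of \cite{DJM}. Split $\{1,\dots,n\}$ into consecutive episodes $E_0,\dots,E_{K-1}$ of lengths $r_0\asymp\sqrt n$ and $r_\ell\asymp\beta^\ell$ for $\ell\ge1$, where $\beta>1$ is fixed. The last episode may be cut short. For $1\le\ell\le K$, let $n_\ell=r_0+\dots+r_{\ell-1}$. Then $n_\ell\asymp\sqrt n+\beta^\ell$, and therefore
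\begin{align}
K\lesssim\log n\le\log q,\qquad n_{\ell+1}\lesssim n_\ell,\qquad \sum_{\ell=1}^K\sqrt{n_\ell}\lesssim Kn^{1/4}+\beta^{K/2}\lesssim\sqrt n. \label{eq:episodes}
\end{align}
Let $\hS^{(\ell)}=n_\ell^{-1}\sum_{t\le n_\ell}x_tx_t^\sT$, so that $\hS^{(K)}=\hS$, and abbreviate $\|u\|_{\hS^{(\ell)}}$ to $\|u\|_{(\ell)}$. Set $m_t=0$ on $E_0$. On $E_\ell$ with $\ell\ge1$, set $m_t=m^\ell$, chosen from $\cC(\hS^{(\ell)},\mu_\ell)$. The tuning parameters are
\begin{align*}
\mu_\ell=C_1\omega\sqrt{\frac{\log q}{n_\ell}},\qquad L=L_0\|\Omega\|_1,\qquad
\lambda_0\ge\frac{4\lambda_{\max}(\Sigma_\zeta)\max\{1,\mu_{\max}(\cA)\}}{\mu_{\min}(\cA)},
\end{align*}
where $C_1\ge5$, $L_0\ge1$ and $\lambda_0$ are bounded. Since $\log p\sim\log q$, writing $\log p$ in $\mu_\ell$ only affects the constant $C_1$, which is unspecified in \cite{DJM}.

\subsection{Distributional characterization}

Assumption~\ref{ass:ts} holds in the next three lemmas. All proofs for this section are in Appendix~\ref{app:ts}. The first lemma contains everything we use about the law of the design.

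\begin{lemma}[Concentration]\label{lem:tsconc}
We have $\alpha I\preceq\Sigma\preceq(\gamma/d)I$, and $S=\hS^{(\ell)}$ satisfies \eqref{eq:conc} with $N=n_\ell$.
\end{lemma}

The second carries \eqref{eq:key} into the next episode.

\begin{lemma}[Extending the sample]\label{lem:extend}
There is a constant $C$ such that, with high probability, for all $1\le\ell<K$ and all $v\in\R^q$,
\begin{align*}
\|v\|_{(\ell+1)}^2\le3\|v\|_{(\ell)}^2+C\,\frac{\log q}{n_\ell}\,\|v\|_1^2.
\end{align*}
\end{lemma}

Summing over episodes then controls both terms of \eqref{eq:decomp}.

\begin{lemma}[Bias and stability]\label{lem:tsmain}
With high probability, $\|B_n\|_\infty\lesssim L\sqrt{\log q}$ and
\begin{align}
\frac1n\sum_{t=1}^n\<m_t-\Omega e_a,x_t\>^2\lesssim L\sqrt{\frac{\log q}n}+\frac{L^2\log^2q}n=o(1). \label{eq:track}
\end{align}
\end{lemma}

\begin{theorem}[{\cite[Theorem 3.8]{DJM}}]\label{thm:ts}
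Under Assumption~\ref{ass:ts}, the estimator of Section~\ref{sec:tsest} satisfies \eqref{eq:goal} for every deterministic sequence $a=a(n)$. Moreover, $V_n=\sigma^2\Omega_{aa}+o_P(1)$.
\end{theorem}

\begin{remark}
The bound on the variance error derived in \cite[Appendix A.5]{DJM} has order $L^2\sqrt{(\log q)/n}$. It tends to zero only for $L=o((n/\log q)^{1/4})$, whereas the theorem permits $L=o(\sqrt n/\log q)$. Bound \eqref{eq:track} covers this whole range.
\end{remark}

\section{Data collected in batches}\label{sec:batch}

Now $n=n_1+n_2$, where $n_1$ and $n_2$ denote the sizes of two batches, and $\sigma$ is fixed. The first $n_1$ covariates are independent copies of a random vector $x\in\R^q$. An intermediate estimate $\hth^1$ is computed from the first batch. Given that batch, the other $n_2$ covariates are independent with law $P_{\hth^1}$. Here $P_\theta$ is the law of $x$ conditioned on $\<x,\theta\>\ge\varsigma$, and the threshold $\varsigma$ may depend on $\theta$. Write $\Gamma(\theta)$ for the second moment matrix of $P_\theta$, and put
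\begin{align*}
\Sigma^{(1)}=\E\{xx^\sT\},\qquad \Sigma^{(2)}=\Gamma(\hth^1),\qquad \Omega^{(\ell)}=(\Sigma^{(\ell)})^{-1}.
\end{align*}

\begin{assumption}\label{ass:batch}
There are constants $\Lambda_0,\kappa>0$ and deterministic sequences $L$ and $H\gtrsim1$ with the following properties.
\begin{enumerate}
\item Almost surely, $\Sigma^{(\ell)}\succeq\Lambda_0I$ and $\|\Omega^{(\ell)}\|_1\le L$ for $\ell=1,2$.
\item The law of $x$ and, almost surely, $P_{\hth^1}$ are $\kappa$-subgaussian. That is, under each of them $(\E|\<u,x\>|^k)^{1/k}\le\kappa\sqrt k\,\|u\|_2$ for all $u$ and $k\ge1$.
\item $\|\Gamma(\theta)-\Gamma(\theta')\|_\infty\le H\|\theta-\theta'\|_1$ for all $\theta,\theta'$.
\item $n_1\asymp n_2$, $\ s_0\log q=o(\sqrt n)$ and $HL^2s_0\sqrt{(\log q)/n}\to0$.
\item $\|\hth^1-\theta_0\|_1=O_P(s_0\sqrt{(\log q)/n})$.
\end{enumerate}
\end{assumption}

Items 1--4 are Assumptions 4.4 and 4.7 of \cite{DJM}. We have made explicit two conditions on which their Lemma C.8 relies. One is that the Lipschitz constant $H$ does not tend to zero, so that item 4 restricts $L$. The other is item 5. It holds when $\hth^1$ is the LASSO on the first batch, by Lemma~\ref{lem:lasso}, and it cannot simply be deleted (Remark~\ref{rem:pilot}).

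In this section $\hS^{(\ell)}$ is the average of $x_tx_t^\sT$ over batch $\ell$ alone. On that batch we set $m_t=m^\ell$, chosen from $\cC(\hS^{(\ell)},\mu_\ell)$. This sequence is predictable for the filtration that reveals all covariates of a batch before any of its responses.

\begin{theorem}[{\cite[Theorem 4.9]{DJM}}]\label{thm:batch}
Let $\mu_\ell=\tau\sqrt{(\log q)/n_\ell}$, and fix constants $\tau\ge15\kappa^2/\Lambda_0$ and $\lambda_0\ge6\kappa\sigma$. Under Assumption~\ref{ass:batch}, \eqref{eq:goal} holds for every deterministic sequence $a=a(n)$.
\end{theorem}

The proof is in Appendix~\ref{app:batch}.

\begin{remark}[The intermediate estimate]\label{rem:pilot}
The following example has the same mechanism as the non-normality of least squares in batched bandits \cite{ZJM20}. Take $x\sim\normal(0,I)$, $q=n$, $n_1=n_2$, $\theta_0=0$, $\sigma=s_0=a=1$ and $\varsigma=-1$. Then
\[
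\Gamma(\theta)=I-g(\|\theta\|_2)\frac{\theta\theta^\sT}{\|\theta\|_2^2},\qquad g(r)=\frac{\phi(1/r)}{r\Phi(1/r)},\qquad \Gamma(0)=I.
\]
This map is Lipschitz because $g'(r)$ and $g(r)/r$ are bounded. Let $Z_\ell$ be the part of $W_n$ from batch $\ell$, divided by its conditional standard deviation. Since $y=\eps$, we may take $\hth^1=e_1\ind(Z_1>0)$. Items 1--4 hold with $L=2$. Steps 1 and 2 of Appendix~\ref{app:batch} show that the statistic in \eqref{eq:goal} converges in distribution to $(Z_1+\sqrt\rho Z_2)/\sqrt{1+\rho}$. Here $Z_1,Z_2$ are independent standard normals, and $\rho=1/(1-g(1))>1$ if $Z_1>0$, while $\rho=1$ otherwise. This limit has negative mean.
\end{remark}

\section{Statistical inference and concluding remarks}

By \eqref{eq:goal}, the interval $\onth_a\pm\Phi^{-1}(1-\delta/2)\sqrt{V_n/n}$ has asymptotic coverage $1-\delta$ in both settings, and its length has order $n^{-1/2}$. Since optimality of $m^\ell$ is never used, a solver may stop at its first feasible point with no effect on the limit law. Finding such a point is a linear program.

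For time series the proof also identifies the first-order term. Apply Lemma~\ref{lem:noise}(a) to $b_t=\<m_t-\Omega e_a,x_t\>/\sqrt n$ and use \eqref{eq:track}. This gives
\begin{align*}
\sqrt n(\onth_a-\theta_{0,a})=\frac1{\sqrt n}\sum_{t=1}^n\<\Omega e_a,x_t\>\eps_t+o_P(1).
\end{align*}
To first order, the estimator therefore behaves as if the precision matrix were known.

\appendix

\section{Proofs of Section~\ref{sec:general}}\label{app:general}

\subsection{Technical preliminaries}

We use Bernstein's inequality in the following form \cite[Section 2.8]{BLM13}. Let $\xi_1,\dots,\xi_N$ be independent, with $\E|\xi_j|^k\le\frac{k!}2vc^{k-2}$ for all $j$ and all integers $k\ge2$. Then for $u>0$,
\begin{align}
\P\Big\{\Big|\frac1N\sum_{j=1}^N(\xi_j-\E\xi_j)\Big|>u\Big\}\le2\exp\Big(-\frac{Nu^2}{2(v+cu)}\Big). \label{eq:bernstein}
\end{align}

\subsection{Proof of Lemma~\ref{lem:noise}}

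Replace $b_t$ by the predictable variable $b_t\ind(\sigma^2\sum_{s\le t}b_s^2\le v)$, and call the resulting sums $W'$ and $V'$. Then $V'\le v$, and $(W',V')=(W,V)$ on $\{V\le v\}$. Conditioning successively on $\fF_{n-1},\dots,\fF_0$ gives
\begin{align*}
\E\exp(zW'-z^2V'/2)=1\qquad\text{for all }z\in\mathbb C.
\end{align*}
For (a), take $z=\pm u/v$ and apply Markov's inequality. For (b), take $v=2$ and $z=\mathrm is$ with $s$ real. Since $V'\to1$ in probability, bounded convergence yields
\[
\big|e^{s^2/2}\,\E e^{\mathrm isW'}-1\big|\le\E\big|e^{s^2/2}-e^{s^2V'/2}\big|\to0.
\]
Thus $W'\to\normal(0,1)$ in distribution, and $W=W'$ with high probability. \qed

\subsection{Proof of Lemma~\ref{lem:lasso}}

With high probability $\|\hS-\bar\Sigma\|_\infty\le\alpha/(32s_0)$, and then $\max_j\hS_{jj}\le3\Lambda/2$. Apply Lemma~\ref{lem:noise}(a) to each column of $X$, with $u=n\lambda/2$ and $v=3n\sigma^2\Lambda/2$. The $q$ failure probabilities sum to at most $2q\cdot q^{-4/3}$. So with high probability we also have $\|X^\sT\eps\|_\infty\le n\lambda/2$.

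On these events, let $\nu=\Lth-\theta_0$ and let $J$ be the support of $\theta_0$. Comparing the objective \eqref{eq:lasso} at $\Lth$ and at $\theta_0$ gives
\[
0\le\nu^\sT\hS\nu\le\lambda\|\nu\|_1+2\lambda(\|\nu_J\|_1-\|\nu_{J^c}\|_1)=4\lambda\|\nu_J\|_1-\lambda\|\nu\|_1.
\]
Hence $\|\nu\|_1\le4\|\nu_J\|_1\le4\sqrt{s_0}\|\nu\|_2$, and
\[
3\lambda\|\nu\|_1\ge\nu^\sT\hS\nu\ge\alpha\|\nu\|_2^2-\frac\alpha{32s_0}\|\nu\|_1^2\ge\frac\alpha{32s_0}\|\nu\|_1^2.
\]
This is the claimed bound. \qed

\subsection{Proof of Lemma~\ref{lem:feas}}

For unit vectors $u,u'$, apply \eqref{eq:conc} to $u+u'$ and $u-u'$ with $\eta=5\sqrt{(\log q)/N}$. By polarization, $|u^\sT(S-\Sigma)u'|\le\eta\gamma$ except with probability $4q^{-5/2}$. Take a union bound over the $2q^2$ pairs in the directions $(e_i,e_j)$ and $(e_i,\Sigma^{-1}e_j)$, and use $\|\Sigma^{-1}e_j\|_2\le1/\alpha$. \qed

\section{Proofs of Section~\ref{sec:ts}}\label{app:ts}

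\subsection{Proof of Lemma~\ref{lem:tsconc}}

With respect to the uniform probability measure on the circle, $(z_t)$ has spectral density $\cA^{-1}\Sigma_\zeta(\cA^{-1})^*$, whose eigenvalues lie in $[\alpha,\gamma/d]$. By Parseval's identity, every finite family of vectors $c_s\in\R^p$ satisfies
\[
\alpha\sum_s\|c_s\|_2^2\le\operatorname{Var}\Big(\sum_s\<c_s,z_s\>\Big)\le\frac\gamma d\sum_s\|c_s\|_2^2.
\]
This gives the bounds on $\Sigma$.

Next let $u=(u_1,\dots,u_d)\in\R^q$ and $b\in\R^N$ be unit vectors. By the triangle inequality in $L^2$, the variable $\sum_tb_t\<u,x_t\>=\sum_j\sum_t\<b_tu_j,z_{t+d-j}\>$ has standard deviation at most $\sqrt{\gamma/d}\sum_j\|u_j\|_2\le\sqrt\gamma$. So the centered Gaussian vector $(\<u,x_t\>)_{t\le N}$ has covariance at most $\gamma I$. Diagonalizing it shows that $u^\sT Su/\gamma$ has the law of $N^{-1}\sum_j\rho_jg_j^2$, with $\rho_j\in[0,1]$ and independent standard normal $g_j$. As $\E g_j^{2k}=(2k-1)!!\le\frac{k!}2\cdot3\cdot2^{k-2}$ for $k\ge2$, inequality \eqref{eq:bernstein} with $v=3$ and $c=2$ gives \eqref{eq:conc}. \qed

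\medskip
We record the consequences used below. Put $w=\Omega e_a$. Since $L\ge\|\Omega\|_1\ge\Omega_{aa}\asymp1$, Assumption~\ref{ass:ts} gives $s_0\log q=o(\sqrt n)$. In particular $n_1/\log q\to\infty$. By Lemma~\ref{lem:feas} and a union bound over $K\lesssim\log q$ indices, with high probability
\begin{align}
\|\hS^{(\ell)}-\Sigma\|_\infty\lesssim\sqrt{\frac{\log q}{n_\ell}}\quad\text{and}\quad w\in\cC(\hS^{(\ell)},\mu_\ell)\qquad\text{for all }1\le\ell\le K. \label{eq:good}
\end{align}

\subsection{Proof of Lemma~\ref{lem:extend}}

Let $k=\lfloor n_\ell/(120\omega^2\log q)\rfloor$. For large $n$ we have $k\ge1$ and $k\asymp n_\ell/\log q$, uniformly in $\ell$. Let $\cU$ be the set of averages of $k$ signed basis vectors, repetitions allowed, so that $|\cU|\le(2q)^k$. Apply \eqref{eq:conc} with $\eta=1/(2\omega)$ to both $\hS^{(\ell)}$ and $\hS^{(\ell+1)}$. Since $\eta\gamma\|u\|_2^2\le u^\sT\Sigma u/2$, we get
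\begin{align}
\|u\|_{(\ell+1)}^2\le\tfrac32u^\sT\Sigma u\le3\|u\|_{(\ell)}^2\qquad\text{for all }u\in\cU, \label{eq:grid}
\end{align}
except with probability $4(2q)^kq^{-3k}\le4/q$. With high probability, then, \eqref{eq:good} and \eqref{eq:grid} hold for all $\ell$. Fix such a sample.

By homogeneity assume $\|v\|_1=1$. Let $U\in\cU$ be the average of $k$ independent vectors, each equal to $\operatorname{sign}(v_j)e_j$ with probability $|v_j|$. Then $\E_UU=v$. Jensen's inequality, \eqref{eq:grid} and the formula for the variance of an average give
\[
\|v\|_{(\ell+1)}^2\le\E_U\|U\|_{(\ell+1)}^2\le3\,\E_U\|U\|_{(\ell)}^2\le3\|v\|_{(\ell)}^2+\frac3k\max_j\hS^{(\ell)}_{jj}.
\]
The maximum is bounded by \eqref{eq:good}. \qed

\subsection{Proof of Lemma~\ref{lem:tsmain}}

Work on the event where \eqref{eq:good} and the conclusion of Lemma~\ref{lem:extend} hold. The feasible sets contain $w$, so each $m^\ell$ is feasible.

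\emph{Bias.} For $1\le\ell<K$ we have $\sum_{t\in E_\ell}x_tx_t^\sT=r_\ell\hS^{(\ell)}+n_{\ell+1}(\hS^{(\ell+1)}-\hS^{(\ell)})$. Since $r_\ell\le n_{\ell+1}\lesssim n_\ell$,
\[
\Big\|\sum_{t\in E_\ell}(e_a-x_tx_t^\sT m^\ell)\Big\|_\infty\le r_\ell\mu_\ell+n_{\ell+1}L\|\hS^{(\ell+1)}-\hS^{(\ell)}\|_\infty\lesssim L\sqrt{n_\ell\log q}.
\]
Episode $E_0$ contributes $r_0\lesssim\sqrt n$. Summing with \eqref{eq:episodes} and dividing by $\sqrt n$ gives $\|B_n\|_\infty\lesssim L\sqrt{\log q}$.

\emph{Stability.} For $1\le\ell<K$, Lemma~\ref{lem:extend} and \eqref{eq:key} give
\[
\sum_{t\in E_\ell}\<m^\ell-w,x_t\>^2\le n_{\ell+1}\|m^\ell-w\|_{(\ell+1)}^2\lesssim n_\ell L\mu_\ell+L^2\log q\lesssim L\sqrt{n_\ell\log q}+L^2\log q.
\]
By \eqref{eq:key} again, episode $E_0$ contributes $n_1\|w\|_{(1)}^2\le n_1(\Omega_{aa}+L\mu_1)\lesssim L\sqrt{n\log q}$. Summing with \eqref{eq:episodes} and dividing by $n$ gives \eqref{eq:track}. The bound is $o(1)$ because $L\log q=o(\sqrt n)$. \qed

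\subsection{Proof of Theorem~\ref{thm:ts}}

By \eqref{eq:good}, $s_0\|\hS-\Sigma\|_\infty=o_P(1)$. Also $4\sigma\sqrt{\gamma/d}\le4\lambda_{\max}(\Sigma_\zeta)/\sqrt{\mu_{\min}(\cA)}\le\lambda_0$. So Lemma~\ref{lem:lasso} applies with $\bar\Sigma=\Sigma$ and $\Lambda=\gamma/d$. Together with Lemma~\ref{lem:tsmain}, it shows that with high probability
\[
\|B_n\|_\infty\|\Lth-\theta_0\|_1\lesssim\frac{Ls_0\log q}{\sqrt n}=o(1).
\]
By the triangle inequality in $\R^n$ and \eqref{eq:track}, $\sqrt{V_n}/\sigma=\|w\|_{(K)}+o_P(1)$. By \eqref{eq:key} and \eqref{eq:good}, $\|w\|_{(K)}^2=\Omega_{aa}+o_P(1)$. Hence $V_n=\sigma^2\Omega_{aa}+o_P(1)$, and Corollary~\ref{cor:criterion} applies. \qed

\section{Proof of Theorem~\ref{thm:batch}}\label{app:batch}

\emph{Step 1: bias.} For a unit vector $u$, the variable $\xi_t=\<u,x_t\>^2/\kappa^2$ satisfies $\E\xi_t^k\le(2k)^k\le\frac{k!}2\cdot16\cdot(2e)^{k-2}$ for $k\ge2$. In the second batch, expectations are conditional on the first batch. Inequality \eqref{eq:bernstein} with $v=16$, $c=2e$ and deviation $3\eta$ shows that $\hS^{(\ell)}$ and $\Sigma^{(\ell)}$ satisfy \eqref{eq:conc} with $\gamma=3\kappa^2$ and $N=n_\ell$. By Lemma~\ref{lem:feas}, with high probability
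\[
\|\hS^{(\ell)}-\Sigma^{(\ell)}\|_\infty\lesssim\sqrt{\frac{\log q}n}\quad\text{and}\quad w^\ell:=\Omega^{(\ell)}e_a\in\cC(\hS^{(\ell)},\mu_\ell)\qquad\text{for }\ell=1,2.
\]
Thus Lemma~\ref{lem:lasso} applies with $\bar\Sigma=(n_1\Sigma^{(1)}+n_2\Sigma^{(2)})/n$, $\alpha=\Lambda_0$ and $\Lambda=2\kappa^2$. Feasibility gives $\|B_n\|_\infty\le(n_1\mu_1+n_2\mu_2)/\sqrt n\lesssim\sqrt{\log q}$. Hence, with high probability, $\|B_n\|_\infty\|\Lth-\theta_0\|_1\lesssim s_0(\log q)/\sqrt n=o(1)$.

\medskip
\emph{Step 2: variance.} We have $\Omega^{(\ell)}_{aa}\in[1/(2\kappa^2),1/\Lambda_0]$. So $L\gtrsim1$, and item 4 of Assumption~\ref{ass:batch} gives $L\mu_\ell\to0$. Applying \eqref{eq:key} to $m^\ell$ and $w^\ell$ yields
\[
V_n=\frac{\sigma^2}n\sum_{\ell=1}^2n_\ell\|m^\ell\|_{\hS^{(\ell)}}^2=\frac{\sigma^2}n\big(n_1\Omega^{(1)}_{aa}+n_2\Omega^{(2)}_{aa}\big)+o_P(1).
\]

\medskip
\emph{Step 3: removing the randomness of $\Omega^{(2)}_{aa}$.} By items 4 and 5 there is a deterministic $\delta_n$ with $HL^2\delta_n\to0$ such that, with high probability, $\hth^1$ lies in the deterministic set
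\[
\big\{\theta:\ \|\theta-\theta_0\|_1\le\delta_n,\ \ \Gamma(\theta)\succeq\Lambda_0I,\ \ \|\Gamma(\theta)^{-1}\|_1\le L\big\}.
\]
For large $n$ this set is therefore nonempty. Fix a point $\theta^*$ in it and put $w^*=\Gamma(\theta^*)^{-1}e_a$. With high probability,
\[
|\Omega^{(2)}_{aa}-w^*_a|=\big|\big\<\Omega^{(2)}e_a,\,(\Gamma(\theta^*)-\Gamma(\hth^1))w^*\big\>\big|\le2HL^2\delta_n=o(1).
\]
Corollary~\ref{cor:criterion} now applies with $v_n=\sigma^2(n_1\Omega^{(1)}_{aa}+n_2w^*_a)/n\asymp1$. \qed

\end{document}
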